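# Strongly polynomial algorithms for two-sided max-linear systems with one small dimension or small tropical rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $m\times n$ systems of (max, +)-linear equations $A\otimes x=B\otimes x$ with finite rational entries. A deterministic algorithm finds the maximum solution below a prescribed bound, or shows that there is no solution, in $\max(m,n)\cdot\min(m,n)^{O(1)}$ operations. If $A$ and $B$ have tropical rank at most $r$, a randomized algorithm does the same in $O(mnr+r^{131})$ expected operations. Solvability alone is decided in $O((m+n)r^4\log^3(2m)+r^{133})$ expected operations, which for large matrices of small rank is less than the number of entries. The randomized algorithms never err and need not know $r$. All three use recent polynomial-time results on mean-payoff games and nonexpansive maps as subroutines. They improve the best known strongly polynomial bound when one dimension, or in the randomized case the rank, is at most a sufficiently small power of $m+n$. They do not improve it for square systems of full rank.

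*Keywords:* Max-algebra; Two-sided system; Strongly polynomial algorithm; Tropical rank

## 1. Introduction

Suppose that $n$ depots send goods to $m$ sites, and that depot $j$ releases its goods at time $x_j$. Two vehicles wait at each site. At site $i$, the first receives its consignment from depot $j$ after a delay $a_{ij}$ and the second after a delay $b_{ij}$. Each vehicle leaves once all its consignments have arrived. The two vehicles leave together at every site exactly when

$$\max_{j}(a_{ij}+x_j)=\max_{j}(b_{ij}+x_j)\qquad(i=1,\dots,m).\tag{1}$$

With $\oplus=\max$ and $\otimes=+$, this is the two-sided system $A\otimes x=B\otimes x$. In such a model one dimension may be far larger than the other. Even when both are large, the matrices may have small rank. For example, if the goods pass through $r$ hubs, each of which waits for all its inputs, then $A$ and $B$ are products with inner dimension $r$.

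A pseudopolynomial method for two-sided systems appears in [9]. Butkovič and Zimmermann [5] proposed an algorithm for the maximum solution below a given bound and stated that it needs $O(m^5n^5)$ operations. That estimate is not valid: Bezem, Nieuwenhuis and Rodríguez-Carbonell [2] showed that the algorithm can take exponentially many steps. The problem was later shown to be equivalent to solving mean-payoff games [1,3].

In 2026 OpenAI obtained a strongly polynomial algorithm for these games; we rely on the accounts in [8,16]. The best explicit bound known to us is $O(s^{58.70})$ for $s$ vertices, derived by Comin [8] from work of Hajiaghayi and Mittal. It decides the solvability of (1) in $O((m+n)^{58.70})$ operations, so the large exponent falls on the larger dimension. The underlying fixed-point search does give a bound linear in $m$ if the bound may depend on the lengths of the entries. The known way to remove that dependence is to replace all entries by short integers, which costs a high power of $m$.

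We show that the larger dimension need only enter linearly, and that with randomization the large exponent can be confined to the tropical rank. Our first algorithm rounds the coefficients to a few weighted quantiles, so that only a few numbers ever have to be shortened. The other two rest on the fact that the rank bounds both the number of rows and the number of columns that determine a solution.

Several ideas are borrowed. Reweighting and accumulating violated constraints are due to Clarkson [7], and our sampling estimate is the argument of Gärtner and Welzl [13]. Halman [14] showed that mean-payoff games belong to the class of problems to which such methods apply. The use of quantiles goes back to Megiddo [17]. General derandomizations of Clarkson's method [6] lose a factor exponential in the dimension, which our rounding avoids. Combining short integers with an approximate fixed point follows [8,16], and our optimality test is related to Algorithm I of [5]. For ordinary linear programs, a strongly polynomial bound linear in the number of variables is obtained in [15] by Gaussian elimination, which is not available here.

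## 2. Formulation of the problem

Throughout, $A$ and $B$ are $m\times n$ matrices with finite rational entries, and $\bar x\in\mathbb Q^n$. Let $M(\bar x)$ be the set of rational solutions $x\le\bar x$ of (1). Adding a constant to all components preserves solutions, so $M(\bar x)$ is empty only if (1) is unsolvable. The *maximum solution problem* is to find the maximum element of $M(\bar x)$ or to establish that this set is empty.

A square matrix is *strongly regular* if exactly one permutation has maximum weight. The *tropical rank* of a matrix is the largest order of a strongly regular submatrix. Let $r$ be the larger of the tropical ranks of $A$ and $B$. Then $r\le\min(m,n)$, and a max-algebraic product has tropical rank at most its inner dimension [10].

We count arithmetic operations, comparisons, operations on indices and draws of a random integer. Rationals are given by numerator and denominator, and any entry can be accessed in one operation.

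**Theorem 2.1.** *There are an absolute constant $c$ and a deterministic strongly polynomial algorithm that solves the maximum solution problem in $O(\max(m,n)\min(m,n)^c)$ operations.*

**Theorem 2.2.** *A randomized algorithm solves the maximum solution problem in $O(mnr+r^{131})$ expected operations.*

**Theorem 2.3.** *A randomized algorithm decides the solvability of (1) in $O((m+n)r^4\log^3(2m)+r^{133})$ expected operations. If (1) is solvable, it returns values for a subset of the variables which become a solution when the other variables are made sufficiently small.*

The randomized algorithms always answer correctly and are not given $r$. The numbers that they compute from the data have length polynomial in the input length. The bound of Theorem 2.2 is below $(m+n)^{58.70}$ in order as soon as $r\le(m+n)^{0.44}$.

We use three known results. Each is deterministic and keeps intermediate numbers of polynomial length.

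**Fact 1** ([8, Lemma 12], following Frank and Tardos [12] and Hajiaghayi and Mittal). Given $w\in\mathbb Z^\nu$ with $\nu\le s^2$, one can find in $O(s^{40})$ operations an integer vector $\hat w$, with entries of $O(s^4)$ bits, such that $v^Tw$ and $v^T\hat w$ have the same sign for all integer $v$ with $\|v\|_1\le2s^2$.

**Fact 2** ([16, Lemma 4], based on OpenAI's search). Let $f:[-1,1]^k\to[-1,1]^k$ be nonexpansive in the maximum norm and given by an evaluation oracle at dyadic points. A dyadic $\xi$ with $\|f(\xi)-\xi\|_\infty\le2^{-b}$ can be found in bit time polynomial in $k$ and $b$. This includes the lengths of all queries and answers.

**Fact 3** ([8, Corollary 3]). All values of a mean-payoff game with $s$ vertices, integer weights and no parallel arcs can be computed in $O(s^{58.70})$ operations.

We now reformulate the problem. System (1) is equivalent to

$$P\otimes x\le Q\otimes x,\qquad P=\binom AB,\quad Q=\binom BA.\tag{2}$$

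The matrices $P$ and $Q$ have tropical rank at most $\rho=2r$. To see this, take a strongly regular submatrix and put its optimal permutation on the diagonal. Its principal submatrices are strongly regular, so at most $r$ of its rows come from each of $A$ and $B$. We shall use nothing about $P$ and $Q$ beyond their size and this bound.

Let $\mathbb G=\{\alpha+\beta\varepsilon:\alpha\in\mathbb Q,\ \beta\in\mathbb Z\}$, ordered lexicographically, so that $\varepsilon$ is a positive infinitesimal. We call $\alpha$ the *rational part*. A *regular system* has variables $y_1,\dots,y_k\in\mathbb G$, bounds $y_j\le u_j$, and *rows*

$$\max_j(p_{ij}+y_j)\le\max\Bigl(\ell_i,\ \max_j(q_{ij}+y_j)\Bigr)\qquad(i\in I).\tag{3}$$

Here $\ell_i$ and $u_j$ are rational. In one of the matrices $(p_{ij})$ and $(q_{ij})$ every entry has $\varepsilon$-coefficient 0, and in the other every entry has $\varepsilon$-coefficient 1. With (2) we associate the regular system

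$$p_{ij}=P_{ij},\qquad q_{ij}=Q_{ij}+\varepsilon,\qquad u=\bar x,\qquad \ell_i=\omega,\tag{4}$$

where $\omega$ is any rational smaller than all $Q_{ij}+\bar x_j$.

The *dual* of a regular system exchanges rows and variables. Its data are $p'_{ji}=q_{ij}$, $q'_{ji}=p_{ij}$, $\ell'_j=-u_j$ and $u'_i=-\ell_i$, and it is again regular.

Put $y_0=0$. An *atom* with *head* $j\ge1$ is an inequality

$$y_j\le\max_{0\le h\le k}(c_h+y_h),$$

where each $c_h\in\mathbb G$ has $\varepsilon$-coefficient $-1$, $0$ or $1$. Row $i$ of (3) is equivalent to $k$ atoms, one for each head $j$, with $c_0=\ell_i-p_{ij}$ and $c_h=q_{ih}-p_{ij}$.

A vector is *feasible* for a set $H$ of atoms or rows if it satisfies them and the bounds $y\le u$. We write $g(H)$ for the maximum feasible vector, whose existence is proved in Theorem 4.2. By Lemmas 4.5 and 4.6 below, finding this vector for (4) or for its dual solves the maximum solution problem.

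## 3. The algorithms

Let $y$ be feasible for a set $H$ of atoms and let $T\subseteq\{1,\dots,k\}$. An index $j\in T$ is *blocked in $T$* if one of the following holds:

- $y_j=u_j$;
- some atom with head $j$ holds with equality, and every $h$ attaining its maximum lies outside $T$.

The first algorithm is a subroutine with two versions. In version (a), the *data* are the $\nu$ distinct coefficients and bounds of $H$, and $s=\max(k+1,\lceil\sqrt\nu\rceil)$. In version (b), the atoms come from a regular system, the data are $p_{ij},q_{ij},\ell_i,u_j$, and $s=|I|+k+1$.

**Algorithm I**

1. Clear the denominators of the rational parts of the data and apply Fact 1 to them. Replace each datum $\alpha+\beta\varepsilon$ by the integer $(2s^2+1)\hat\alpha+\beta$, where $\hat\alpha$ is the integer obtained for $\alpha$.
2. Find the maximum feasible integer vector $\hat y$ of the new system, using Fact 2 in version (a) and Fact 3 in version (b). Put $T:=\{1,\dots,k\}$.
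3. Find an index $j$ blocked in $T$ at $\hat y$. If it is blocked by its bound, put $y_j:=u_j$. Otherwise take a maximizing $h$ in the blocking atom and put $y_j:=c_h+y_h$. These assignments use the original data.
4. Remove $j$ from $T$. If $T\ne\emptyset$, go to 3. Otherwise return $y$.

Step 2 is detailed in the proof of Theorem 4.2. Version (a) is efficient even for very many atoms, provided that they have few distinct coefficients. We arrange this by rounding.

Let the atoms have positive weights with total $W$, and put $K=4(k+1)^4$. For each pair $(j,h)$, order the atoms with head $j$ by their coefficient $c_h$. Let $\Theta_{jh}$ contain the largest of these coefficients, together with those at which the cumulative weight first reaches $W/K,2W/K,\dots$. Thus $|\Theta_{jh}|\le K+1$. The *rounded system* $\tilde H$ is obtained by raising each such $c_h$ to the least element $\tilde c_h\ge c_h$ of $\Theta_{jh}$.

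**Algorithm II**

1. Give every atom of $H$ weight 1.
2. Form $\tilde H$ for the current weights and find $y:=g(\tilde H)$ by Algorithm I(a).
3. If $y$ satisfies $H$, return $y$. Otherwise double the weight of every violated atom and go to 2.

The number of iterations grows with $\log|H|$. The next algorithm removes this factor. Put $\mu_0=4(k+1)^2(K+1)^{k+1}$.

**Algorithm III**

1. If $|H|\le\mu_0$, apply Algorithm II and return its result.
2. Form $\tilde H$ for unit weights, delete repeated atoms, and put $E:=\emptyset$.
3. Find $y:=g(\tilde H\cup E)$ by a recursive call.
4. If $y$ satisfies $H$, return $y$. Otherwise add the violated atoms of $H$ to $E$ and go to 3.

The remaining algorithms work with rows. Algorithm IV takes a regular system with row set $I$ and an integer $\lambda\ge2$. Again $W$ denotes the current total weight.

**Algorithm IV**

1. Give every row weight 1 and put $t:=1$.
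2. Draw $\lambda t^2$ rows independently, with probabilities proportional to their weights. Let $R$ be the set of rows drawn.
3. Find $g(R)$ and the set $V(R)$ of rows that it violates. If $V(R)=\emptyset$, return $g(R)$.
4. If the weight of $V(R)$ is at most $W/(\lambda t)$, multiply the weights of its rows by $\lambda$. Put $t:=t+1$ and go to 2.

The computation of $g(R)$ is specified in Section 5.

For the last algorithm, let $(R,J)$ denote the part of (2) formed by the rows $R$ and the columns $J$. Let $I$ and $N$ be the sets of all rows and all columns of (2).

If $R\ne\emptyset$ and $(R,N)$ is solvable, let $x$ be its maximum solution below the zero vector. Examine the columns in increasing order. Delete a column whenever, for every $i\in R$, the maximum $\max_{j\in N}(Q_{ij}+x_j)$ is still attained in some other remaining column. Call the final set $J(R)$. Let $V(R)$ now be the set of rows of $(I,J(R))$ violated by the restriction of $x$ to $J(R)$. If $(R,N)$ is unsolvable, put $V(R)=\emptyset$.

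**Algorithm V**

1. Give every row weight 1. Put $\lambda:=2$, $t:=1$ and $J:=\emptyset$.
2. Draw $R$ as in Algorithm IV. If $(R,N)$ is unsolvable, report that (1) is unsolvable and stop.
3. Find $J(R)$ and $V(R)$, and put $J:=J\cup J(R)$. If $(I,J)$ is solvable, return a solution of it.
4. Update the weights and $t$ as in step 4 of Algorithm IV and go to 2.

The subsystems in steps 2 and 3 are solved by the algorithm of Theorem 2.2.

## 4. Theoretical background of the algorithms

The first lemma holds both over $\mathbb G$ and over $\mathbb Z$.

**Lemma 4.1.** *A feasible vector $y$ is the maximum feasible vector if and only if every nonempty $T$ contains an index blocked in $T$.*

**Proof.** Suppose that no index is blocked in $T$. The bounds of the indices in $T$ are then strict, and every atom with head in $T$ is strict or has a maximizing term in $T$. Let $\delta$ be the least slack among these bounds and strict atoms. Adding $\delta$ to the components in $T$ preserves feasibility, so $y$ is not the maximum.

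Conversely, let $y'$ be feasible with $\delta=\max_j(y'_j-y_j)>0$, and let $T$ be the set of indices attaining $\delta$. Suppose that $j$ is blocked in $T$. It cannot be blocked by its bound, since $y_j<y'_j\le u_j$. So it is blocked by an atom. On passing from $y$ to $y'$, the maximizing terms of this atom grow by less than $\delta$. Its other terms start below $y_j$ and grow by at most $\delta$. Hence $y'$ violates the atom, a contradiction. □

**Theorem 4.2.** *For every finite set $H$ of atoms, $g(H)$ exists and Algorithm I returns it. Moreover, $g(D)=g(H)$ for some $D\subseteq H$ with $|D|\le k$. Version (a) takes $O((|H|+1)s^{c_1})$ operations for an absolute constant $c_1$, and version (b) takes $O(s^{64})$.*

**Proof.** Mark the coefficients and bounds of the integer system by hats, and let $C$ be their largest absolute value. The vector $(-C,\dots,-C)$ is feasible because of the terms with $h=0$. The feasible integer vectors are bounded above and closed under componentwise maximum. Thus $\hat y$ exists and lies in $[-C,C]^k$. By Lemma 4.1, step 3 always finds a blocked index.

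Each $\hat y_j$ is a sum of at most $k$ coefficients and bounds, and $y_j$ is the corresponding sum of the original ones. A comparison of $y_j$ with $u_j$ or with $c_h+y_h$ therefore involves at most $2k+1$ data in version (a), and at most $4k+2$ in version (b). Both numbers are at most $2s^2$. Step 1 preserves the sign of every such combination, since the factor $2s^2+1$ makes a nonzero rational part dominate. All these comparisons thus have the same outcomes at $y$ and at $\hat y$. It follows that $y$ is feasible and has the same blocked indices, so $y=g(H)$ by Lemma 4.1.

Let $D$ consist of the atoms used in step 3. Given a nonempty $T'$, consider its first element to be removed from $T$. At that moment $T'\subseteq T$, so this element is blocked in $T'$ by its bound or by an atom of $D$. Lemma 4.1 gives $g(D)=y$.

It remains to carry out step 2.

*Version (a).* For real $\eta\in\mathbb R^k$, with $\eta_0=0$, let $F_j(\eta)$ be the minimum of $\hat u_j$ and the right-hand sides of the integer atoms with head $j$. The map $F$ is monotone and takes values in $[-C,C]^k$. It satisfies $F(\eta+\delta\mathbf 1)\le F(\eta)+\delta\mathbf 1$ for $\delta\ge0$, and so it is nonexpansive.

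Let $\gamma$ be the largest power of two with $\gamma\le1/(2k+2)$, and let $\Gamma$ be the least power of two with $\Gamma\ge C+1$. Apply Fact 2 to $f(\xi)=(F(\Gamma\xi)+\gamma\mathbf 1)/\Gamma$ with accuracy $\gamma/(2\Gamma)$. This yields $\eta=\Gamma\xi$ with

$$F_j(\eta)+\gamma/2\le\eta_j\le F_j(\eta)+3\gamma/2\qquad(j=1,\dots,k).\tag{5}$$

We claim that $\hat y=\lfloor\eta\rfloor$.

If $\delta=\max_j(\hat y_j-\eta_j)$ were positive, an index attaining it would satisfy

$$\hat y_j\le F_j(\hat y)\le F_j(\eta)+\delta<\eta_j+\delta,$$

which is impossible. Hence $\hat y\le\lfloor\eta\rfloor$.

For the reverse inequality, note that $(k+1)\cdot3\gamma/2<1$. Some $\sigma\in[0,1)$ therefore satisfies

$$\lfloor\eta_h+\sigma+3\gamma/2\rfloor=\lfloor\eta_h+\sigma\rfloor\qquad(h=0,\dots,k).$$

An inequality $\eta_j\le\hat c_h+\eta_h+3\gamma/2$ then implies $\lfloor\eta_j+\sigma\rfloor\le\hat c_h+\lfloor\eta_h+\sigma\rfloor$, where the last term is zero for $h=0$. The bounds are treated as terms with $h=0$. By (5), the integer vector $\lfloor\eta+\sigma\mathbf 1\rfloor$ is feasible. Thus $\lfloor\eta\rfloor\le\hat y$, proving the claim.

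Since $C$ has $O(s^4)$ bits, Fact 2 needs $s^{O(1)}$ evaluations of $F$, each costing $O((|H|+1)k)$ operations.

*Version (b).* Find each $\hat y_j$ by binary search. To test whether $\hat y_j\ge v$, form a game in which Min owns the vertices $0,1,\dots,k$ and Max owns the rows. For each row $i$ and each $h\ge1$ include the following arcs:

- $h\to i$ of weight $-\hat p_{ih}$, and $h\to0$ of weight $\hat u_h$;
- $i\to h$ of weight $\hat q_{ih}$, and $i\to0$ of weight $\hat\ell_i$.

Add one arc $0\to j$ of weight $-v$.

All values are nonnegative exactly when there is an integer potential $\pi$ such that $\pi(\text{tail})\le\text{weight}+\pi(\text{head})$ on every arc of Min and on some arc leaving each vertex of Max. Indeed, such a potential gives Max a strategy with nonnegative mean payoff. Conversely, if all values are nonnegative, an optimal positional strategy of Max [11] leaves no negative cycle, and shortest paths supply a potential.

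After normalizing $\pi(0)=0$, these conditions say that a feasible integer vector with $j$th component at least $v$ exists. We solve $O(ks^4)$ games with $s$ vertices each, so Fact 3 gives $O(s^{64})$ operations.

In both versions, steps 1, 3 and 4 stay within the stated bounds. □

We shall repeatedly use the following immediate consequence, for atoms as well as rows:

> $(*)$ If $g(D)=g(H)$, $g(H)\le y\le u$ and $y\ne g(H)$, then $y$ violates a member of $D$.

**Lemma 4.3.** *Every vector satisfying $H$ satisfies $\tilde H$. If $y$ satisfies $\tilde H$, the atoms of $H$ violated by $y$ have total weight at most $W/(4(k+1)^2)$.*

**Proof.** The first statement holds because coefficients are only raised.

Suppose that $y$ violates an atom with head $j$ but satisfies its rounded version. Then for some $h$,

$$c_h<y_j-y_h\le\tilde c_h.$$

Consequently $\tilde c_h$ is the least element $\theta$ of $\Theta_{jh}$ with $\theta\ge y_j-y_h$. This element depends only on $y$, $j$ and $h$.

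The coefficient $c_h$ lies strictly between $\theta$ and its predecessor in $\Theta_{jh}$, or below $\theta$ if there is no predecessor. By the choice of $\Theta_{jh}$, the atoms with head $j$ and coefficient in this gap have weight at most $W/K$. Summing over the $k(k+1)$ pairs $(j,h)$ proves the lemma. □

**Theorem 4.4.** *Let $\mu=|H|\ge1$. Algorithm II returns $g(H)$ after at most $1+3k\ln\mu$ iterations. Algorithm III returns $g(H)$ and makes at most $k+1$ direct recursive calls, each on at most $\mu/(2k+2)$ atoms.*

**Proof.** In both algorithms every computed vector satisfies $g(H)\le y\le u$, by Lemma 4.3. A returned vector is feasible for $H$ and so equals $g(H)$. Take $D$ from Theorem 4.2. By $(*)$, every vector that is not returned violates an atom of $D$.

After $t$ unsuccessful iterations of Algorithm II, some atom of $D$ has weight at least $2^{t/k}$. By Lemma 4.3, the total weight is at most $\mu(1+1/(4k))^t\le\mu e^{t/(4k)}$. Hence $t(\ln2-1/4)\le k\ln\mu$, which gives $t\le3k\ln\mu$.

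In Algorithm III the current $y$ satisfies $E$. Each unsuccessful iteration therefore adds a new atom of $D$ to $E$, and there are at most $k$ such iterations. Lemma 4.3 gives $|E|\le\mu/(4k+4)$. Since $\mu>\mu_0$, we also have

$$|\tilde H|\le k(K+1)^{k+1}\le\mu/(4k+4).$$

Adding these two estimates completes the proof. □

We turn to regular systems. Consider the equations

$$z_i=\max\Bigl(\ell_i,\max_j(q_{ij}+y_j)\Bigr),\qquad y_j=\min\Bigl(u_j,\min_i(z_i-p_{ij})\Bigr).\tag{6}$$

**Lemma 4.5.** *For a regular system, (6) has exactly one solution $(y,z)$. Here $y=g(I)$, and $-z$ is the maximum feasible vector of the dual system.*

**Proof.** Start with $y=g(I)$ and define $z$ by the first equation. The right-hand sides of the second equation form a vector $y'\ge y$, which is feasible. Thus $y'=y$, and (6) has a solution.

Now let $(y,z)$ be any solution. Then $y$ is feasible. Suppose that no index is blocked in some nonempty $T$. For $j\in T$ we have $y_j<u_j$, so $y_j=z_i-p_{ij}$ for some $i$. The atom of row $i$ with head $j$ holds with equality. As $j$ is not blocked,

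$$y_j=q_{ih}-p_{ij}+y_h\quad\text{for some }h\in T.$$

Following these equalities produces a cycle along which the differences $q_{ih}-p_{ij}$ sum to zero. This is impossible, because they all have the same nonzero $\varepsilon$-coefficient. Lemma 4.1 gives $y=g(I)$.

Finally, $(-z,-y)$ solves the equations (6) of the dual system. □

In particular, the second equation of (6) recovers $g(I)$ from the dual maximum in $O(|I|k)$ operations.

**Lemma 4.6.** *Let $x$ be the rational part of $g(I)$ for system (4). If $x_j=\bar x_j$ for some $j$, then $x$ is the maximum solution of (2) below $\bar x$. Otherwise (2) is unsolvable.*

**Proof.** Taking rational parts gives $x\le\bar x$ and $(P\otimes x)_i\le\max(\omega,(Q\otimes x)_i)$ for all $i$. Every solution $x'\le\bar x$ of (2) is feasible for (4), and hence $x'\le x$.

If $x_j=\bar x_j$ for some $j$, then $(Q\otimes x)_i>\omega$ for all $i$, so $x$ solves (2). Conversely, if (2) is solvable, shift a solution so that $x'\le\bar x$ with equality in some component. Then $x$ also meets $\bar x$ in that component. □

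**Theorem 4.7.** *Suppose that the rational part of $(p_{ij})$ in a regular system has tropical rank at most $\rho$. Every $R\subseteq I$ contains a set $D$ with $|D|\le\rho$ such that $g(R')=g(R)$ whenever $D\subseteq R'\subseteq R$.*

**Proof.** Let $(y,z)$ solve (6) for the rows $R$. Choose an inclusion-minimal $D\subseteq R$ such that every $j$ with $y_j<u_j$ satisfies $y_j=z_i-p_{ij}$ for some $i\in D$. The restriction of $(y,z)$ solves (6) for every $R'$ between $D$ and $R$. Hence $g(R')=y$ by Lemma 4.5.

By minimality, each $i\in D$ has a column $j(i)$ such that

$$p_{i'j(i)}+y_{j(i)}\le z_{i'}\qquad(i'\in D),$$

with equality exactly when $i'=i$. These columns are distinct. Summing shows that $i\mapsto j(i)$ is the unique permutation of maximum weight in the corresponding submatrix. All permutations have the same $\varepsilon$-coefficient, so the rational part of this submatrix is strongly regular. Therefore $|D|\le\rho$. □

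The same theorem applied to the dual system bounds the number of essential columns. We now collect what is needed about the randomized algorithms.

**Theorem 4.8.** *Algorithms IV and V answer correctly whenever they stop. Under the rank bound $\rho$, both have the following properties with $d=2\rho$.*

*(i) Every nonempty $R\subseteq I$ contains a set $D$ with $|D|\le d$ such that $V(R')\cap R=\emptyset$ for all nonempty $R'$ with $D\subseteq R'\subseteq R$.*

*(ii) If the algorithm has not stopped after $t$ iterations, some set of at most $d$ rows meets each of the $t$ sets $V(R)$ found so far.*

**Proof.** In Algorithm IV we always have $g(R)\ge g(I)$, so a returned vector equals $g(I)$. Property (i) is Theorem 4.7. Property (ii) follows from $(*)$ and Theorem 4.7 applied to $I$.

Algorithm V is correct when it stops. An unsolvable set of rows makes (2) unsolvable, and a solution of $(I,J)$ extends to a solution of (2) by sufficiently small values.

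For (i), combine Theorem 4.7 with Lemma 4.6, using the same $\omega$ for all subsystems. This gives $D_0\subseteq R$ with $|D_0|\le\rho$ such that all row sets between $D_0$ and $R$ are unsolvable, or all have the same maximum solution $x$. In the first case take $D=D_0$.

In the second case, consider a column $j$ that is retained in the construction of $J(R)$. When it is examined, some row $i(j)\in R$ attains its maximum $(Q\otimes x)_{i(j)}$ in no remaining column other than $j$. As in Theorem 4.7, the rows $i(j)$ and the columns of $J(R)$ form a strongly regular submatrix of $Q$. Thus $|J(R)|\le\rho$.

Let $D$ consist of $D_0$ and the rows $i(j)$. If $D\subseteq R'\subseteq R$, the deletion process for $R'$ makes the same decisions as for $R$. A column deleted for $R$ is also deleted for $R'$, and a retained column $j$ is retained because of $i(j)$. Hence $V(R')=V(R)$. This set misses $R$, since deleting columns preserves the right-hand sides of the rows in $R$ and does not increase their left-hand sides.

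For (ii), the current system $(I,J)$ is unsolvable. By Theorem 4.7 and Lemma 4.6, $(D,J)$ is unsolvable for some $D$ with $|D|\le\rho$. Every set $J(R)$ found so far lies in $J$. If the corresponding $V(R)$ missed $D$, its vector would extend by small values to a solution of $(D,J)$. Thus $D$ meets every such $V(R)$. □

## 5. Computational complexity of the algorithms

**Proof of Theorem 2.1.** Consider first $\mu\ge1$ atoms in $k$ variables. A rounded system has $O(k^6)$ distinct data, so Algorithm I(a) solves it in $O(\mu k^{O(1)})$ operations.

If $\mu\le\mu_0$, then $\log\mu=O(k\log(k+1))$. By Theorem 4.4, Algorithm II takes $O(\mu k^{O(1)})$ operations, including the sorting needed for rounding.

If $\mu>\mu_0$, the quantiles in Algorithm III are found by linear-time selection [4], and repeated atoms are removed by radix sorting. The work outside the recursive calls is again $O(\mu k^{O(1)})$.

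Let $\kappa\mu$ bound both amounts, with $\kappa$ polynomial in $k$. The direct recursive calls together contain at most $\mu/2$ atoms. By induction, the total cost is at most $2\kappa\mu$.

Now form system (4), and pass to its dual if it has more variables than rows. The result has $k=\min(2m,n)$ variables and $k\max(2m,n)$ atoms. Apply Algorithm III, followed by Lemmas 4.5 and 4.6. This gives the stated bound.

Rounding never creates a new coefficient, and every vector returned is made of sums of at most $k$ coefficients and bounds. The weights and the shortened data have $k^{O(1)}$ bits. All numbers therefore have polynomial length. □

The next lemma controls both randomized algorithms.

**Lemma 5.1.** *Suppose that Algorithm IV or V runs on $\mu$ rows and has properties (i) and (ii) with $d\ge1$. Put $\tau=d\max(1,\log_\lambda\mu)$, and let $t^*$ be the number of iterations. Then*

$$\Pr(t^*>t)\le(2/3)^t\qquad(t\ge48\tau).$$

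*Consequently $\sum_{t\ge1}\Pr(t^*\ge t)\,t^e=O(\tau^{e+1})$ for every fixed $e\ge0$.*

**Proof.** We may assume $d\le\mu$. Call an iteration that reaches step 4 *accepted* if it passes the weight test, and *rejected* otherwise.

Fix the weights at the start of iteration $t$, and imagine $\lambda t^2+1$ independent draws. Call a draw exceptional if it belongs to $V(R')$, where $R'$ is the set formed by the other draws. Apply (i) to the set of all draws. An exceptional draw must be the only occurrence of a row of $D$, so there are at most $d$ exceptional draws. By symmetry, the last draw is exceptional with probability at most $d/(\lambda t^2)$.

The expected weight of $V(R)$ is therefore at most $dW/(\lambda t^2)$. By Markov's inequality, iteration $t$ is rejected with conditional probability at most $d/t$.

An accepted iteration $t$ multiplies the total weight by at most $1+1/t$. After $t$ iterations the total is thus at most $\mu(t+1)$. If the algorithm has not stopped and $a$ iterations were accepted, property (ii) gives

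$$\lambda^{a/d}\le\mu(t+1).$$

Write $t=\xi\tau$ with $\xi\ge48$. Since $\tau\le\mu^2$, we have $t+1\le2\xi\mu^2$, and so

$$a\le\tau\bigl(3+\log_2(2\xi)\bigr)\le t/4.$$

At least $3t/4-9d\ge t/2$ of the iterations with index at least $9d$ must then have been rejected. Each of them is rejected with conditional probability at most $1/9$. Summing over the possible sets of indices bounds the probability by $2^t9^{-t/2}=(2/3)^t$. The last assertion follows by summation. □

**Proof of Theorem 2.2.** Form (4), and pass to its dual if necessary so that it has $\mu$ rows and $k\le\mu$ variables. Then $\mu k=2mn$. Put $\lambda=1+\lceil\mu^{1/10000}\rceil$ and run Algorithm IV.

To compute $g(R)$, form the dual of the subsystem $R$, which has $k$ rows and $|R|$ variables. Solve it by an inner run of Algorithm IV with the same $\lambda$, and use Algorithm I(b) for the samples of this inner run. Lemma 4.5 then yields $g(R)$.

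The rational parts of all matrices that occur are submatrices of $P$, $Q$ or their transposes. Hence Theorem 4.8 and Lemma 5.1 apply to both runs, with $\tau=O(r)$.

Within outer iteration $t$, inner iteration $t'$ costs

$$O\bigl(k\lambda t^2+\lambda^{64}(t+t')^{128}\bigr)$$

operations. The first term pays for finding the violated rows and updating the weights. The second pays for Algorithm I(b). It also covers the draws, each of which is a binary search of cost $O(\log\mu)=O(\lambda)$.

By Lemma 5.1, outer iteration $t$ has conditional expected cost

$$O\bigl(\mu k+k\lambda t^2r+\lambda^{64}r(t+r)^{128}\bigr).$$

Applying the lemma again gives the total

$$O\bigl(\mu kr+k\lambda r^4+\lambda^{64}r^{130}\bigr).$$

For the middle term,

$$k\lambda r^4\le k\lambda^2+kr^8\le k\lambda^2+k^2+r^{16}=O(\mu k+r^{16}).$$

The last term is at most $r^{131}$ if $r\ge\lambda^{64}$. Otherwise it is at most $\lambda^{8384}=O(\mu)$. The expected cost is therefore $O(mnr+r^{131})$, and Lemma 4.6 gives the answer.

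Every call of Algorithm I(b) concerns a subsystem of (4) or of its dual, so the numbers computed from the data have polynomial length. □

**Proof of Theorem 2.3.** The preceding proof applies to every subsystem of (2), with $\omega$ computed from that subsystem. In iteration $t$ of Algorithm V we have $|R|\le2t^2$ and $|J|\le\rho t$. Solving $(R,N)$ and $(I,J)$ thus takes

$$O(nt^2r+mtr^2+r^{131})$$

expected operations.

The set $J(R)$ is found in $O(n|R|)$ operations by keeping, for each row, the number of remaining maximizing columns. Finding $V(R)$ and updating the weights takes $O(mr)$. The draws take $O(m+t^2\log(2m))$.

Lemma 5.1 applies with $\tau=O(r\log(2m))$ and gives the total

$$O\bigl(nr\tau^3+mr^2\tau^2+\tau^3\log(2m)+r^{131}\tau\bigr).$$

Since $\log^4(2m)=O(m)$ and $r^{132}\log(2m)=O(r^{133}+m)$, this is the asserted bound. Correctness follows from Theorem 4.8. □

**Remark 5.1.** For fixed $r\ge2$, the bound of Theorem 2.2 is optimal among algorithms that never err. If $A=B=0$ and $\bar x=0$, the maximum solution is $0$. Changing any one entry of $A$ to 1 keeps the rank at most 2, and $0$ ceases to be a solution. All $mn$ entries of $A$ must therefore be read.

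Similarly, Theorem 2.3 is optimal for fixed $r$ up to logarithmic factors. Raising one row of $A$ to 1 makes the zero system unsolvable, so every row must be inspected. The system with $A=0$ and all $b_{ij}=-1$ is unsolvable, but raising one column of $B$ to 0 makes it solvable. So every column must be inspected in that case.

## 6. Conclusions

A two-sided system with finite rational entries can be solved deterministically in a number of operations that is linear in its larger dimension and polynomial in its smaller one. With randomization, the large exponent applies only to the tropical rank. For bounded rank, the maximum solution costs no more in order than reading the matrices, and solvability can be decided for large matrices while reading only a small part of them.

The constants are very large, and we make no claim of practical efficiency. For square systems of full rank our bounds do not improve on [8], and the order $m^5n^5$ stated in [5] remains out of reach. Two further questions remain: whether the dependence on rank can be achieved deterministically, and whether the factor $r$ in the term $mnr$ can be removed.
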